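# Overcoming Lower-Level Multipliers in Bilevel Optimization: A Normalized Gap Function and a Sharp Fourth-Power Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly regularized gap function of Yao, Yin, Zeng and Zhang expresses a constrained convex lower-level problem through one smooth inequality. It turns the $p$ lower-level multipliers into decision variables, which can create false local minimizers. We ask whether these variables are necessary.

We first remove them. Our normalized gap function depends only on the original variables and vanishes exactly on the graph of the solution map. It is convex in the lower-level variable and has a Hessian-free gradient with a dimension-free Lipschitz constant. Neither solutions nor multipliers need to be unique. The resulting penalty method converges to lower-level optimality from every starting point.

We then determine the price of this removal. The regularized gap function dominates the square of the KKT residual, while ours dominates its fourth power. This loss is unavoidable: with dimension-free constants, any faster growth requires $\Omega(p)$ auxiliary variables or exponentially many oracle calls. Without auxiliary variables, any such faster-growing gap function is also NP-hard to evaluate.

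## 1 Introduction

Bilevel optimization (BiO) models decisions that anticipate the solution of a second optimization problem. In hyperparameter selection, adversarial training and network design, the lower-level (LL) problem often has constraints that depend on the upper-level (UL) variable. We consider

$$\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in S(x),\tag{1}$$

where $S(x)$ is the solution set of the convex problem

$$v(x):=\min_{y\in Y}\{f(x,y): g(x,y)\le0\}.\tag{2}$$

Here $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$, and $g$ has $p$ components. The Lagrangian is $\mathcal L(x,y,z):=f(x,y)+z^\top g(x,y)$.

A single-level reformulation of (1) should ideally be exact, smooth, and posed in the variables $(x,y)$. The established approaches have two of these three properties. Value functions and Moreau envelopes [6, 7] are exact but generally nonsmooth. Penalizing or regularizing the LL problem [8, 10, 11] removes its constraints but changes its solutions. Exactness and smoothness were combined in [2], and then by Yao, Yin, Zeng and Zhang [1] through the single constraint $\mathcal G_\gamma(x,y,z)\le0$, where

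$$\mathcal G_\gamma(x,y,z):=\max_{\theta\in Y,\,\lambda\ge0}\Big\{\mathcal L(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-\mathcal L(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}\Big\}.$$

Both works make the multiplier $z$ a decision variable.

Dempe and Dutta [4] showed that explicit multipliers can create local minimizers that (1) does not have. This affects the algorithm BiC-GAFFA of [1]. When asked to minimize $x$ over $[-1,1]$ subject to $y=|x|$, it can converge to $x=0$ (Proposition 3.1). The recent stationarity guarantees of [3] do not exclude such limits, since they concern the problem in $(x,y,z)$. Minimizing $\mathcal G_\gamma$ over $z$ is no immediate remedy, because $\mathcal G_\gamma$ is nonconvex in $z$. This leads to our question:

*Can the multipliers be removed from a smooth exact gap function, and what does their removal cost?*

Our contributions are as follows. Appendix A.1 discusses further related work.

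- **An exact, smooth reformulation without multipliers.** We construct an explicit gap function $\mathcal H(x,y)$ that is Lipschitz smooth, convex in $y$, and comparable to the square of the LL optimality error. The constraint $\mathcal H\le0$ describes the feasible set of (1) itself. No strong convexity, linear independence or strict complementarity is required.

- **A penalty method with unconditional feasibility.** Using an inner loop, we obtain iteration rates with the same exponents as [1]. Our feasibility bound concerns the actual LL optimality error. It does not need the hypothesis in [1] that the penalized objective stays bounded along the iterates.

- **A sharp threshold for auxiliary variables.** Consider efficiently computable smooth gap functions that dominate the $q$-th power of the KKT residual, with dimension-free constants. The number of auxiliary variables needed is $0$ for $q\ge4$ and $\Theta(p)$ for $2\le q<4$. No such function exists for $q<2$. Thus $\mathcal H$ has the best possible exponent, and $\mathcal G_\gamma$ has the best possible number of variables for its exponent, up to a constant factor.

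## 2 Normalized gap function and equivalent reformulation

Norms are Euclidean norms or the induced operator norms. Derivatives of value functions are taken relative to their convex domains.

**Assumption 2.1 (LL problem).** The sets $X,Y$ are nonempty, compact and convex. There are $L,R\ge1$ such that:

1. $f,g$ are continuously differentiable near $X\times Y$, and $f(x,\cdot)$ and each $g_i(x,\cdot)$ are convex on $Y$ for $x\in X$.
2. On $X\times Y$, the norms of $g,\nabla f,\nabla g$ are at most $L$, and $\nabla f,\nabla g$ are $L$-Lipschitz.
3. $\|y\|\le R$ on $Y$. For each $x\in X$, the Lagrangian has a saddle point $(y^*,z^*)$ on $Y\times\mathbb R^p_+$ of norm at most $R$.

By compactness, the last condition holds for some $R$ if Slater's condition holds at every $x\in X$. Throughout, $C$ denotes a positive constant depending only on $L$ and $R$, whose value may change between occurrences.

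Let $Z:=\{z\in\mathbb R^p_+:\|z\|\le R\}$. We replace the proximal terms of $\mathcal G_\gamma$ by a denominator and minimize over the multiplier:

$$\tau(x,y):=\min_{z\in Z}\ \sup_{\theta\in Y,\,\lambda\ge0}\ \frac{2\,[\mathcal L(x,y,\lambda)-\mathcal L(x,\theta,z)]}{9R^2+\|\theta\|^2+\|\lambda\|^2-\|y\|^2-\|z\|^2}.\tag{3}$$

The **normalized gap function** is $\mathcal H:=\tau^2$. We compare it with the LL optimality error

$$E(x,y):=f(x,y)-v(x)+2R\,\|g(x,y)_+\|.$$

**Lemma 2.2.** *Under Assumption 2.1, on $X\times Y$,*

$$\max\{|f-v|,\ R\|g_+\|\}\le E,\qquad R^2\tau\le E\le7R^2\tau,\qquad \min_{z\in Z}\mathcal G_\gamma\le(1+\gamma_2L)E.$$

To describe the gradient, define for $t>0$

$$f_t(x,y):=f(x,y)+\frac t2\|y\|^2+\frac1{2t}\|g(x,y)_+\|^2,\qquad v_t(x):=\min_{\theta\in Y}f_t(x,\theta).$$

Let $\theta_t(x)$ be the unique minimizer, and put

$$z_t(x):=g(x,\theta_t(x))_+/t,\qquad \lambda_t(x,y):=g(x,y)_+/t.$$

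**Lemma 2.3.** *Under Assumption 2.1, $\mathcal H$ has an $L_{\mathcal H}$-Lipschitz gradient on $X\times Y$, where $L_{\mathcal H}$ depends only on $L$ and $R$. The gradient is zero if $y\in S(x)$. Otherwise, $t=\tau(x,y)$ is the unique positive solution of*

$$f_t(x,y)-v_t(x)=\tfrac92R^2t,\tag{4}$$

*and at this value of $t$,*

$$\nabla\mathcal H(x,y)=\frac{4t}{9R^2+\|\theta_t\|^2+\|\lambda_t\|^2-\|y\|^2-\|z_t\|^2}\begin{pmatrix}\nabla_x\mathcal L(x,y,\lambda_t)-\nabla_x\mathcal L(x,\theta_t,z_t)\\ \nabla_y\mathcal L(x,y,\lambda_t)+ty\end{pmatrix}.\tag{5}$$

Equation (4) lets each point choose its own regularization level. The regularized solution has sensitivity of order $1/t$, and the factor $t$ in (5) cancels it.

Although $t$ varies with $y$, the construction preserves convexity.

**Lemma 2.4.** *Under Assumption 2.1, $\mathcal H(x,\cdot)$ is convex on $Y$ for every $x\in X$.*

These three lemmas give the reformulation.

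**Theorem 2.5.** *Under Assumption 2.1, $\mathcal H$ is nonnegative, $L_{\mathcal H}$-smooth and convex in $y$, and*

$$S(x)=\{y\in Y:\mathcal H(x,y)=0\}=\operatorname*{argmin}_{y\in Y}\mathcal H(x,y).$$

*Consequently, (1) has the same feasible set, local minimizers and global minimizers as*

$$\min_{(x,y)\in X\times Y}F(x,y)\quad\text{s.t.}\quad\mathcal H(x,y)\le0.\tag{6}$$

**Remark 2.6.** The equivalence in [1, Theorem 2.3] needs only the existence of multipliers. That cannot suffice here. Take $X=Y=[0,1]$, $f=-y$ and $g=xy$. Multipliers exist at every $x$, but $S(0)=\{1\}$ and $S(x)=\{0\}$ for $x>0$. This graph is not the zero set of a continuous function.

The lemmas of this section are proved in Appendix A.2.

## 3 A first-order algorithm without multiplier variables

We penalize (6) and measure stationarity by

$$\mathcal R_c(x,y):=\operatorname{dist}\big(0,\ \nabla(F+c\mathcal H)(x,y)+\mathcal N_{X\times Y}(x,y)\big).$$

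The following example separates the two penalties:

$$X=[-1,1],\quad Y=[-2,2],\quad F=x,\quad f=y,\quad g=(x-y,\,-x-y).\tag{7}$$

It satisfies Assumption 2.1 with $L=4$ and $R=2$. Since $S(x)=\{|x|\}$, its only local minimizer is $(-1,1)$.

**Proposition 3.1.** *Consider (7).*

1. *Let $\gamma_1,\gamma_2>0$ and $a=\min\{1,1/(2\gamma_2)\}$. Run BiC-GAFFA [1, Algorithm 1] with multiplier bound $r\ge1$, constant step $0<\alpha\le1/(2\gamma_2)$, and penalties $1/(2\gamma_2a)\le c_k\to\infty$. If $|x^0|\le a$, $y^0=\theta^0=0$ and $z^0=(\frac12,\frac12)$, then $(x^k,y^k)\to(0,0)$.*
2. *For all large $c$, the point $(-\frac1{2c\gamma_2},0,\frac12,\frac12)$ minimizes $F+c\mathcal G_\gamma$ over a neighborhood of $(0,0,\frac12,\frac12)$ that does not depend on $c$.*
3. *For every $c>0$, each point with $\mathcal R_c(x,y)<1/2$ has $x=-1$.*

### 3.1 The proposed algorithm

An *oracle call* evaluates $f,g$ and their gradients at one point, or computes one projection onto $X$ or $Y$. Bisection on (4) gives the following bound.

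**Lemma 3.2.** *Under Assumption 2.1, for any $\zeta\in(0,1]$, both $\mathcal H(x,y)$ and $\nabla\mathcal H(x,y)$ can be computed deterministically to accuracy $\zeta$ with at most $C\zeta^{-1}\log^2(2/\zeta)$ oracle calls.*

> **Algorithm 1: Normalized gap descent**
>
> **Input:** $w^0=(x^0,y^0)\in X\times Y$, step size $\alpha$, penalties $c_k$.
>
> **For** $k=0,1,\ldots$:
> - compute $d^k$ with $\|d^k-\nabla\mathcal H(w^k)\|\le1/(k+1)$ using Lemma 3.2;
> - set $w^{k+1}=\operatorname{Proj}_{X\times Y}\big(w^k-\alpha(\nabla F(w^k)/c_k+d^k)\big)$.

The method uses neither Hessians nor projections onto $\{g\le0\}$. The results of this section are proved in Appendix A.3.

## 4 Non-asymptotic convergence analysis

### 4.1 General assumptions

Besides Assumption 2.1, we need one condition.

**Assumption 4.1 (UL objective).** The function $F$ is $L_F$-smooth on $X\times Y$.

### 4.2 Convergence results

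**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, let $c_k=c(k+1)^{2\rho}$ with $c>0$ and $\rho\in(0,1/2)$. Let $0<\alpha\le1/(2L_F/c+2L_{\mathcal H})$. From every starting point, Algorithm 1 satisfies*

$$E(w^K)=O(K^{-\rho}),\qquad \min_{K/2\le k\le K}\mathcal R_{c_k}(w^{k+1})=O\big(K^{-(1-2\rho)/2}\big).$$

**Remark 4.3.** These are the exponents of [1, Theorem 4.5]. That theorem bounds $\mathcal G_\gamma$, provided that $F+c_k\mathcal G_\gamma$ is bounded along the iterates. Here convexity of $\mathcal H(x,\cdot)$ makes the corresponding boundedness a conclusion. Our iterations are more expensive: the first $K$ use $O(K^2\log^2K)$ oracle calls.

The proof is in Appendix A.4.

## 5 Lower bounds for general gap functions

Penalty methods benefit from a gap function that grows quickly away from its zeros. We measure growth against the natural KKT residual

$$\varrho(x,y):=\min_{z\in Z}\Big(\|y-\operatorname{Proj}_Y(y-\nabla_y\mathcal L(x,y,z))\|^2+\|\min\{z,-g(x,y)\}\|^2\Big)^{1/2}.$$

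The inner minimum is componentwise. Under Assumption 2.1, $\varrho$ is bounded by $C$, is $C$-Lipschitz, and vanishes exactly when $y\in S(x)$.

Let $\mathcal P$ be the class of LL problems satisfying Assumption 2.1 with $L=R=4$.

**Definition 5.1.** Let $\Lambda\ge1$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. A *gap scheme* with constant $\Lambda$ and growth $\omega$ assigns to each problem in $\mathcal P$ a function $\Phi:X\times Y\times U\to[0,\infty)$ such that:

1. if $y\in S(x)$, then $\Phi(x,y,u)=0$ for some $u\in U$;
2. $\Phi(x,y,u)\ge\omega(\varrho(x,y))$ everywhere;
3. $\Phi$ is $\Lambda$-smooth in $x$ and $\Lambda$-Lipschitz in $u$.

The set $U\subset\mathbb R^d$ lies in the ball of radius $\Lambda$ and depends only on $(n,m,p)$. We call $d$ the number of *auxiliary variables*.

The definition does not restrict the formula for $\Phi$, and it requires no regularity in $y$.

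**Proposition 5.2.** *The following gap schemes exist, each with an absolute constant $\Lambda$.*

| Scheme | $d$ | Growth $\omega(t)$ | Oracle calls for accuracy $\zeta$ |
|---|---|---|---|
| $\mathcal G_{(1,1)}$ of [1], with $U=Z$ | $p$ | $t^2/C$ | $C\log(2/\zeta)$ |
| $\mathcal H$ | $0$ | $t^4/C$ | $C\zeta^{-1}\log^2(2/\zeta)$ |
| A Lasry–Lions envelope [12] | $0$ | $t^2/C$ | No bound asserted |

*Every gap scheme satisfies $\omega(t)\le\Lambda t^2/2$ for $0\le t\le1$.*

By the third row, smoothness alone permits quadratic growth without auxiliary variables. The obstruction is computational, and it starts immediately beyond fourth-power growth.

**Theorem 5.3.** *Fix $\Lambda$ and $\omega$ with*

$$\limsup_{t\downarrow0}\ \omega(t)/t^4=\infty.\tag{8}$$

*There are $\zeta,\kappa,p_0>0$, depending only on $\Lambda$ and $\omega$, with the following property. Let $p\ge p_0$ and $(n,m)=(2p,2p+1)$. Suppose a randomized algorithm evaluates a gap scheme with these parameters to accuracy $\zeta$, with probability at least $2/3$, using at most $N\ge1$ oracle calls on every problem of these dimensions. Then*

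$$d+\log N\ge\kappa p.$$

Call a scheme *efficient* if, for each fixed accuracy, it can be evaluated with polynomially many oracle calls in $n+m+p$. Since $\varrho$ is uniformly bounded, Proposition 5.2 and Theorem 5.3 give the following classification.

**Corollary 5.4.** *Consider efficient gap schemes whose growth is a positive multiple of $t^q$. The least number of auxiliary variables, in the worst case over problems with $p$ constraints, is $0$ for $q\ge4$ and $\Theta(p)$ for $2\le q<4$. There is no such scheme for $0<q<2$.*

The proof of Theorem 5.3 hides information in the set $Y$. For $d=0$, the same threshold holds with explicit data and a simple set $Y$.

**Theorem 5.5.** *For every gap scheme with $d=0$ that satisfies (8), there is a constant $\zeta>0$ such that evaluating it to accuracy $\zeta$ is NP-hard. This holds even when $f,g$ are affine in $y$ with rational coefficients, $X$ is a ball, and $Y$ is the product of a ball and a truncated second-order cone.*

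The proofs are in Appendix A.5.

## 6 Discussion and conclusion

Under Assumption 2.1, a convex LL problem with coupled constraints has the same solution map as a smooth convex problem over $Y$ alone. The multiplier variables of the regularized gap function are therefore unnecessary for exactness and smoothness. What they provide is efficiently computable quadratic growth. Any growth beyond the fourth power requires linearly many auxiliary variables.

**Limitations and future work.** Our construction needs a valid bound $R$. Algorithm 1 has an inner loop, and we claim no improvement over the oracle complexities for approximate KKT points in [8, 9]. We report no experiments. Although (6) has no false local minimizers, limits of stationary points of its penalties are not guaranteed to be local minimizers of (1). Finally, Corollary 5.4 concerns dimension-free constants. Remark A.3 gives a lower bound when the constants may grow with $p$, but we do not determine their optimal dependence on $p$.

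## A Appendix

Section A.1 reviews related work. Sections A.2–A.5 prove the results of Sections 2–5, respectively. We write $w=(x,y)$ and $W=X\times Y$.

### A.1 Additional related work

**Gap functions.** Regularized gap functions go back to Fukushima [15]. Yamashita and Fukushima [16] obtain convex differentiable merit functions by Moreau–Yosida regularization of the dual gap function. That operation smooths in the decision variable but need not smooth in a parameter $x$. The effect of explicit multipliers on local minimizers is studied in [4, 5]. Parts 1 and 2 of Proposition 3.1 are an instance of this known phenomenon.

**Regularization.** The family $f_t$ is classical primal–dual Tikhonov regularization, recently used for BiO by Solla and Royset [10] with externally chosen parameters. Choosing a smoothing scale by an implicit equation follows the idea of Lieberman's regularized distance [17]. Huyer and Neumaier [18] treat a penalty parameter as a variable. The passage from the quotient (3) to equation (4) is Dinkelbach's device [19].

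**Lower bounds.** Hiding a random direction from an oracle is a standard technique in the tradition of [20]. Minimizing the KKT residual over multipliers resembles sparse least squares, for which Lin, Mirrokni and Woodruff [21] prove a barrier under a small-set expansion hypothesis. Our NP-hardness proof relies on Chan's theorem [13], stated in Section A.5.3.

### A.2 Proofs in Section 2

Define

$$\mathcal L_t(x,\theta,z):=\mathcal L(x,\theta,z)+\frac t2\|\theta\|^2-\frac t2\|z\|^2,\qquad u_t(x):=(\theta_t(x),z_t(x)).$$

Then $f_t(x,y)=\max_{\lambda\ge0}\mathcal L_t(x,y,\lambda)$, with maximizer $\lambda_t(x,y)$.

**Lemma A.1.** *The point $u_t(x)$ is a saddle point of $\mathcal L_t(x,\cdot,\cdot)$ on $Y\times\mathbb R^p_+$, and*

$$\|u_t(x)\|\le R,\qquad |v_t(x)-v(x)|\le tR^2/2,\tag{9}$$

$$t\|u_t(x)-u_{t'}(x')\|\le3LR\|x-x'\|+R|t-t'|.\tag{10}$$

*The function $(x,t)\mapsto v_t(x)$ is continuously differentiable, with*

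$$\nabla_xv_t=\nabla_x\mathcal L(x,\theta_t,z_t),\qquad\partial_tv_t=\tfrac12(\|\theta_t\|^2-\|z_t\|^2).$$

*Proof.* Since $\nabla_yf_t(x,\theta_t)=\nabla_y\mathcal L_t(x,\theta_t,z_t)$, the point $\theta_t$ minimizes $\mathcal L_t(x,\cdot,z_t)$. Thus $u_t$ is a saddle point. Equivalently, it solves the variational inequality on $Y\times\mathbb R^p_+$ for $M_x+tI$, where

$$M_x(\theta,z):=(\nabla_y\mathcal L(x,\theta,z),\,-g(x,\theta))$$

is monotone. The point $u^*=(y^*,z^*)$ solves the variational inequality for $M_x$. Adding the two inequalities gives $\langle u_t,u_t-u^*\rangle\le0$, so $\|u_t\|\le R$.

Likewise, for $u=u_t(x)$ and $u'=u_{t'}(x')$,

$$t\|u-u'\|^2\le\langle M_{x'}(u')-M_x(u')+(t'-t)u',\,u-u'\rangle.$$

As $\|M_{x'}(u')-M_x(u')\|\le(2L+LR)\|x-x'\|$, this proves (10).

Next, $v_t\le f_t(x,y^*)\le v+tR^2/2$ and $v_t\ge\min_\theta\mathcal L_t(x,\theta,z^*)\ge v-tR^2/2$. The derivative formulas follow from Danskin's theorem, since $Y$ is compact and the minimizer is unique. Their continuity follows from (10). ∎

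Put $\Gamma(w,t):=f_t(w)-v_t(x)-\frac92R^2t$. By Lemma A.1,

$$-2\,\partial_t\Gamma=9R^2+\|\theta_t\|^2+\|\lambda_t\|^2-\|y\|^2-\|z_t\|^2\ge7R^2.\tag{11}$$

The denominator in (3) is also at least $7R^2$. The supremum there is nonnegative, as seen by taking $(\theta,\lambda)=(y,z)$. It is lower semicontinuous in $z$, so the minimum is attained. The quotient is at most $t$ exactly when

$$\mathcal L_t(x,y,\lambda)-\mathcal L_t(x,\theta,z)\le\tfrac92R^2t.$$

Since $z_t\in Z$, we have $\max_{z\in Z}\min_{\theta\in Y}\mathcal L_t=v_t$. Therefore, for every $t>0$,

$$\tau(w)\le t\iff\Gamma(w,t)\le0.\tag{12}$$

#### A.2.1 Proof of Lemma 2.2

Let $a=\|g(w)_+\|$. The saddle inequality gives $v\le\mathcal L(x,y,z^*)\le f+Ra$. Hence $E\ge Ra$ and $E\ge|f-v|$.

Using (9) and $a^2/(2t)\ge2Ra-2R^2t$, we obtain

$$E-7R^2t\ \le\ \Gamma(w,t)\ \le\ E+\frac{E^2}{2R^2t}-\frac72R^2t.$$

The right side is negative for $t>E/R^2$. By (12), $\tau\le E/R^2$. The left inequality gives $E\le7R^2t$ for every $t>\tau$, so $E\le7R^2\tau$.

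Finally, $\min_\theta\mathcal L(x,\theta,z^*)=v$ and $\lambda^\top g\le\lambda^\top g_+$ for $\lambda\ge0$. Thus

$$\mathcal G_\gamma(x,y,z^*)\le f-v+Ra+\frac{\gamma_2}2a^2\le(1+\gamma_2L)E.\qquad∎$$

Since $E\le4LR$, the lemma also gives

$$\tau\le4L,\qquad\|g_+\|\le7R\tau.\tag{13}$$

#### A.2.2 Proof of Lemma 2.3

By Lemma 2.2, $\tau(w)=0$ exactly when $y\in S(x)$. By (11) and (12), a positive value of $\tau(w)$ is the unique zero of $\Gamma(w,\cdot)$. This proves (4).

For $t>0$, the sets $\{\tau<t\}=\{\Gamma(\cdot,t)<0\}$ and $\{\tau>t\}=\{\Gamma(\cdot,t)>0\}$ are relatively open. Hence $\tau$ is continuous. Where $\tau>0$, apply the mean value theorem to $\Gamma$ between $(w,\tau(w))$ and $(w',\tau(w'))$. Letting $w'\to w$ gives $\nabla\tau=-\nabla_w\Gamma/\partial_t\Gamma$, which yields (5).

For the Lipschitz estimate, define

$$\Psi(w,t,\theta,z,\lambda):=\frac{4\big(\nabla_x\mathcal L(x,y,\lambda)-\nabla_x\mathcal L(x,\theta,z),\ \nabla_y\mathcal L(x,y,\lambda)+ty\big)}{9R^2+\|\theta\|^2+\|\lambda\|^2-\|y\|^2-\|z\|^2}$$

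for $w\in W$, $0\le t\le4L$, $(\theta,z)\in Y\times Z$ and $\|\lambda\|\le14R$. The numerator and denominator are bounded by $C$ and are $C$-Lipschitz. The denominator is at least $7R^2$. Thus $\Psi$ is bounded by $C$ and is $C$-Lipschitz.

Call $(w,t)$ *admissible* if $0<t\le4L$ and $t\ge\tau(w)/2$. For such a pair, (13) gives $\|\lambda_t(w)\|\le14R$. Put

$$\Xi(w,t):=t\,\Psi(w,t,u_t(x),\lambda_t(w)).$$

Two admissible pairs satisfy

$$t\|\lambda_t(w)-\lambda_{t'}(w')\|\le L\|w-w'\|+14R|t-t'|.$$

Write $t\Psi-t'\Psi'=t(\Psi-\Psi')+(t-t')\Psi'$. The preceding inequality and (10) give

$$\|\Xi(w,t)-\Xi(w',t')\|\le C(\|w-w'\|+|t-t'|).\tag{14}$$

Where $\tau>0$, we have $\nabla\tau=\Psi/2$. Together with continuity, this shows that $\tau$ is $C$-Lipschitz along every segment in $W$. As $\nabla\mathcal H(w)=\Xi(w,\tau(w))$, estimate (14) proves the required bound between points with positive $\tau$.

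If $\tau(w')=0$, then $0\le\mathcal H(w)\le C\|w-w'\|^2$, so $\nabla\mathcal H(w')=0$. Moreover, $\|\nabla\mathcal H(w)\|\le C\tau(w)\le C\|w-w'\|$. This covers the remaining case. ∎

#### A.2.3 Proof of Lemma 2.4

Fix $x$ and substitute $t=\sqrt s$. We show that

$$\Gamma(x,y,\sqrt s)=f(x,y)+\frac{\|g(x,y)_+\|^2}{2\sqrt s}+\frac{\sqrt s}2(\|y\|^2-3R^2)-\big(v_{\sqrt s}(x)+3R^2\sqrt s\big)$$

is jointly convex in $(y,s)\in Y\times(0,\infty)$.

The first term is convex. For the second, $(a,t)\mapsto a^2/t$ is convex, nondecreasing in $a\ge0$, and nonincreasing in $t>0$. Its composition with the convex function $\|g(x,\cdot)_+\|$ and the concave function $\sqrt s$ is therefore convex.

The third term has Hessian

$$\begin{pmatrix}tI&y/(2t)\\ y^\top/(2t)&(3R^2-\|y\|^2)/(8t^3)\end{pmatrix}.$$

Its Schur complement is $3(R^2-\|y\|^2)/(8t^3)\ge0$.

For the last term, let $\mu(t)=\|\theta_t\|^2-\|z_t\|^2$. By (9) and (10), $\mu$ is locally Lipschitz, $|\mu|\le R^2$, and $t|\mu'|\le2R^2$ almost everywhere. Lemma A.1 gives

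$$\frac{d}{ds}\big(v_{\sqrt s}+3R^2\sqrt s\big)=\frac{\mu(t)+6R^2}{4t}.$$

This decreases in $t$, because $t\mu'-\mu-6R^2\le-3R^2$ almost everywhere. Hence the subtracted function is concave.

By (12), the set $\{(y,s):s>0,\ \mathcal H(x,y)\le s\}$ is convex. Apply this to the points $(y_i,\mathcal H(x,y_i)+\varepsilon)$, $i=1,2$, and let $\varepsilon\downarrow0$. ∎

### A.3 Proofs in Section 3

#### A.3.1 Proof of Proposition 3.1

**Part 1.** Suppose $y^k=\theta^k=0$, $z^k=(\frac12,\frac12)$ and $|x^k|\le a$. The updates of [1] give

$$\lambda^{k+1}=(\tfrac12+\gamma_2x^k,\ \tfrac12-\gamma_2x^k),\qquad d_x^k=1/c_k+2\gamma_2x^k,$$

while $d_\theta^k,d_y^k,d_z^k$ vanish. Thus only $x$ changes:

$$x^{k+1}=(1-2\alpha\gamma_2)x^k-\alpha/c_k.$$

This is a convex combination of $x^k$ and $-1/(2\gamma_2c_k)$, so it stays in $[-a,a]$. The recursion therefore holds for all $k$, and $x^k\to0$.

**Part 2.** Near $(0,0,\frac12,\frac12)$, the maximizers defining $\mathcal G_\gamma$ are interior. There,

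$$\mathcal G_\gamma=\frac{\gamma_1}2(1-z_1-z_2)^2+\gamma_2(x^2+y^2),$$

and the claim follows by completing the square.

**Part 3.** Suppose first that $t=\tau(x,y)>0$. The derivative

$$\partial_yf_t=1+ty-\lambda_{t,1}-\lambda_{t,2}$$

equals $1-2t-4/t<0$ at $y=-2$ and is positive at $y=2$. It therefore vanishes at $\theta_t$. By (5), $\nabla\mathcal H$ is a positive multiple of

$$\big((\lambda_{t,1}-z_{t,1})-(\lambda_{t,2}-z_{t,2}),\ \ t(y-\theta_t)+(z_{t,1}-\lambda_{t,1})+(z_{t,2}-\lambda_{t,2})\big).$$

Each of the three terms in the second component is zero or has the sign of $y-\theta_t$. Hence $|\partial_x\mathcal H|\le|\partial_y\mathcal H|$. At $y=\pm2$, adding a normal vector to $Y$ cannot reduce the magnitude of the second component. Consequently,

$$c|\partial_x\mathcal H|\le\mathcal R_c(x,y).$$

This also holds when $\tau=0$. If $\mathcal R_c<1/2$, then $1+c\,\partial_x\mathcal H>1/2$. For $x>-1$ we have $\mathcal N_X(x)\subset[0,\infty)$, which would force $\mathcal R_c>1/2$. Thus $x=-1$. ∎

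#### A.3.2 Proof of Lemma 3.2

Let $h\in(0,1]$ and $t\in[h,4L]$. The function $f_t(x,\cdot)$ is $t$-strongly convex and $(L+t+2L^2/t)$-smooth. Its condition number is at most $C/h^2$, and its oscillation on $Y$ is at most $C/h$.

For an $\ell$-smooth convex function on $Y$, the accelerated method of [14, Theorem 2] queries only points of $Y$. After $k$ steps its objective error is $O(\ell\|\theta^0-\theta^*\|^2/k^2)$. Restarting it every $C/h$ steps halves the error for $f_t$. In $Ch^{-1}\log(2/h)$ calls, we obtain $\hat\theta\in Y$ with

$$f_t(x,\hat\theta)-v_t(x)\le h^3.$$

Then $\|\hat\theta-\theta_t\|\le\sqrt2h$. The vector $\hat z=\operatorname{Proj}_Z(g(x,\hat\theta)_+/t)$ satisfies $t\|\hat z-z_t\|\le\sqrt2Lh$.

Let $\hat\Gamma(t)$ be $\Gamma(w,t)$ with $v_t$ replaced by $f_t(x,\hat\theta)$. Since $\Gamma-h^3\le\hat\Gamma\le\Gamma$, relations (11) and (12) give

$$\hat\Gamma(t)>0\implies\tau>t,\qquad\hat\Gamma(t)\le0\implies\tau\le t+h.$$

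If $\hat\Gamma(h)\le0$, return zero for both the value and the gradient. The errors are at most $Ch$.

Otherwise, bisect $[h,4L]$, maintaining $t_-<\tau\le t_++h$, until $t_+-t_-\le h$. Then $t=t_+$ satisfies $|t-\tau|\le h\le t$, so $(w,t)$ is admissible. Return $t^2$ and $t\Psi(w,t,\hat\theta,\hat z,\lambda_t)$. By (14) and the bounds on $\hat\theta,\hat z$, both errors are at most $Ch$.

There are at most $C\log(2/h)$ inner solves. Taking $h=\zeta/C$ finishes the proof. ∎

### A.4 Proof of Theorem 4.2

Let $\underline F=\min_WF$, and define

$$\phi_k:=(F-\underline F)/c_k+\mathcal H,\qquad V_k:=\phi_k(w^k).$$

Then $0\le\phi_{k+1}\le\phi_k$, and each $\phi_k$ is $1/(2\alpha)$-smooth. The update direction $D^k=\nabla F(w^k)/c_k+d^k$ differs from $\nabla\phi_k(w^k)$ by at most $\zeta_k=1/(k+1)$. Smoothness and Young's inequality give, for $w\in W$,

$$|\phi_k(w)-V_k-\langle D^k,w-w^k\rangle|\le\frac1{2\alpha}\|w-w^k\|^2+\alpha\zeta_k^2.$$

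The point $w^{k+1}$ minimizes the $1/\alpha$-strongly convex function $\langle D^k,w-w^k\rangle+\|w-w^k\|^2/(2\alpha)$ over $W$. Applying the preceding estimate at $w^{k+1}$ and at $w$ yields

$$V_{k+1}\le\phi_k(w)+\frac1\alpha\|w-w^k\|^2-\frac1{2\alpha}\|w-w^{k+1}\|^2+2\alpha\zeta_k^2.\tag{15}$$

**Feasibility.** Take $y^*\in S(x^k)$, $\beta=2/(k+2)$ and $w=(x^k,(1-\beta)y^k+\beta y^*)$. Lemma 2.4 gives $\mathcal H(w)\le(1-\beta)\mathcal H(w^k)$. With

$$B:=\max_WF-\underline F+2R\max_W\|\nabla F\|,$$

we also have $F(w)-\underline F\le(1-\beta)(F(w^k)-\underline F)+\beta B$. Hence (15) gives

$$V_{k+1}\le(1-\beta)V_k+\frac{\beta B}{c_k}+\frac{4R^2\beta^2}\alpha+2\alpha\zeta_k^2=\frac{k}{k+2}V_k+O\big((k+1)^{-1-2\rho}\big).$$

Multiply by $(k+1)(k+2)$ and sum to obtain $V_K=O(K^{-2\rho})$. By Lemma 2.2, $E(w^K)\le7R^2\sqrt{V_K}=O(K^{-\rho})$.

**Stationarity.** Take $w=w^k$ in (15) and sum over $K/2\le k\le K$. This gives

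$$\sum_{K/2\le k\le K}\|w^{k+1}-w^k\|^2=O(K^{-2\rho}).$$

Some index in this range therefore has $\|w^{k+1}-w^k\|=O(K^{-1/2-\rho})$. Since $(w^k-w^{k+1})/\alpha-D^k\in\mathcal N_W(w^{k+1})$, that index satisfies

$$\mathcal R_{c_k}(w^{k+1})\le c_k\Big(\frac3{2\alpha}\|w^{k+1}-w^k\|+\zeta_k\Big)=O(K^{\rho-1/2}).\qquad∎$$

### A.5 Proofs in Section 5

Suppose $x'$ is interior to $X$ and $\Phi(x',y,u)=0$. Nonnegativity gives $\nabla_x\Phi(x',y,u)=0$, so

$$\Phi(x,y,u)\le\frac\Lambda2\|x-x'\|^2\qquad(x\in X).\tag{16}$$

Both hardness proofs compare two cases. In one, a parameter change of order $\delta$ makes $y$ optimal, so (16) gives a value of order $\delta^2$. In the other, $\varrho$ is at least of order $\sqrt\delta$. Growth faster than the fourth power separates the cases.

We use one family of problems throughout. Let $\Omega\subset\mathbb R^p$ be a closed convex cone, $A$ an orthogonal projector on $\mathbb R^p$, and $\mathbb B$ the unit ball. Write $x=(s,a)\in\mathbb R^{2p}$ and $y=(\xi,\eta,\sigma)\in\mathbb R^{2p+1}$. Define $P(\Omega,A)$ by

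$$X=\{x:\|x\|\le1\},\qquad Y=(\Omega\cap\mathbb B)\times\{(\eta,\sigma):\|\eta\|\le\sigma\le2\},$$

$$f(x,y)=\sigma-\langle a,\xi\rangle,\qquad g(x,y)=A\xi-\eta-s.$$

These formulas define $f,g$ on the whole space.

**Lemma A.2.** *The problem $P(\Omega,A)$ belongs to $\mathcal P$. For $x=(s,a)\in X$ with $s\ge0$:*

1. *If some $z\in\mathbb R^p_+\cap\mathbb B$ satisfies $\langle z,s\rangle=0$ and $\langle Az-a,\xi\rangle\ge0$ for all $\xi\in\Omega$, then $0\in S(x)$.*
2. *The residual satisfies*
$$\varrho(x,0)^2\ge\min\Big\{1,\ \inf_{z\ge0}\big(\|\operatorname{Proj}_\Omega(a-Az)\|^2+\|\min\{z,s\}\|^2\big)\Big\}.$$

*Proof.* Conditions 1 and 2 of Assumption 2.1 hold with $L=4$, and $\|y\|\le3$ on $Y$. We have

$$\mathcal L(x,y,z)=h(\xi,z)+\sigma-\langle z,\eta\rangle,\qquad h(\xi,z):=\langle z,A\xi-s\rangle-\langle a,\xi\rangle.$$

For any $x\in X$, let $(\xi^*,z^*)$ be a saddle point of $h$ on $(\Omega\cap\mathbb B)\times(\mathbb R^p_+\cap\mathbb B)$. Set $\eta^*=(A\xi^*-s)_+$ and $y^*=(\xi^*,\eta^*,\|\eta^*\|)$. This point is feasible, and

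$$f(x,y^*)=\max_zh(\xi^*,z)=\min_\xi h(\xi,z^*)=\min_{y\in Y}\mathcal L(x,y,z^*).$$

Thus $(y^*,z^*)$ is a saddle point of $\mathcal L$, of norm at most $\sqrt{10}<4$.

In part 1, the point $y=0$ is feasible with objective zero, and $\mathcal L(x,\cdot,z)\ge0$ on $Y$.

For part 2, note that $-g(x,0)=s$. The $\xi$-block of $\operatorname{Proj}_Y(-\nabla_y\mathcal L)$ is $\operatorname{Proj}_{\Omega\cap\mathbb B}(a-Az)$, whose norm is $\min\{1,\|\operatorname{Proj}_\Omega(a-Az)\|\}$. ∎

#### A.5.1 Proof of Proposition 5.2

**The first scheme.** Write $\mathcal G=\mathcal G_{(1,1)}$, with maximizers $\theta^*$ and $\lambda^*=(z+g(x,y))_+$. It is nonnegative, and Lemma 2.2 gives the required zeros. By [1, Lemma 2.2],

$$\nabla_x\mathcal G=\nabla_x\mathcal L(x,y,\lambda^*)-\nabla_x\mathcal L(x,\theta^*,z),\qquad\nabla_z\mathcal G=\lambda^*-z-g(x,\theta^*).$$

Here $\|\lambda^*\|\le R+L$, and $\lambda^*$ is $L$-Lipschitz in $x$. Strong convexity makes $\theta^*$ $2LR$-Lipschitz in $x$. This proves condition 3 of Definition 5.1. The problem defining $\theta^*$ has condition number at most $2LR+1$, so projected gradient descent gives the stated cost.

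For growth, put $e=\operatorname{Proj}_Y(y-\nabla_y\mathcal L)-y$ and $\beta=1/(2LR+1)$. Then $\langle\nabla_y\mathcal L,e\rangle\le-\|e\|^2$. Testing $\theta=y+\beta e$ and $\lambda=\lambda^*$ gives

$$\mathcal G(x,y,z)\ge\frac\beta2\|e\|^2+\frac12\|\min\{z,-g\}\|^2\ge\frac\beta2\varrho(x,y)^2.$$

**The second scheme.** The preceding inequality and Lemma 2.2 give $\varrho^2\le CE\le C\tau$. Thus $\mathcal H\ge\varrho^4/C$. Theorem 2.5 and Lemma 3.2 give the other properties.

**The third scheme.** Choose $C$ so that $r(w)=\varrho(\operatorname{Proj}_Ww)/C$ is 1-Lipschitz on $\mathbb R^{n+m}$. Following [12], put

$$h(w)=\inf_{w'}\{r(w')^2+\|w-w'\|^2\},\qquad\Phi(w)=\sup_{w'}\{h(w')-2\|w-w'\|^2\}.$$

Lipschitz continuity gives $r^2/2\le h\le r^2$ and $r^2/2\le\Phi\le2r^2$. The function $\Phi+2\|\cdot\|^2$ is convex. Also, $h-\|\cdot\|^2$ is concave, so

$$\Phi(w)-2\|w\|^2=\sup_{w'}\{h(w')-\|w'\|^2-\|w'-2w\|^2\}$$

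is a partial supremum of a jointly concave function and is concave. Hence $\Phi$ is 4-smooth.

**The quadratic limit.** In $P(\mathbb R,1)$, we have $0\in S(0)$. At $x=(-t,0)$, we have $g(x,0)=t$, so $\varrho(x,0)\ge t$. Now (16) gives $\omega(t)\le\Lambda t^2/2$. ∎

#### A.5.2 Proof of Theorem 5.3

By (8), we can fix $\delta\in(0,1/16]$ with

$$\omega(\sqrt{\delta/8})>35\Lambda\delta^2.\tag{17}$$

Set $\zeta=\delta^2$, $b=\sqrt{\delta/p}\,\mathbf 1$ and $\bar x=(b,b)$. We prove

$$d\log(3\Lambda/\delta^2)+\log(8N)>64\delta^2p,\tag{18}$$

which implies the theorem.

**Step 1: a problem with large residual.** Let $P_0=P(\Omega_0,I)$, where

$$\Omega_0:=\{\xi:\langle b,\xi\rangle\ge\sqrt{\delta/2}\,\|\xi\|\}.$$

For $z\ge0$, put $T=\{i:z_i\le b_i/2\}$. If $|T|\le p/2$, then $\|\min\{z,b\}\|^2\ge\delta/8$. Otherwise, the unit vector $\xi=\mathbf 1_T/\sqrt{|T|}$ belongs to $\Omega_0$, and

$$\|\operatorname{Proj}_{\Omega_0}(b-z)\|\ge\langle\xi,b-z\rangle\ge\sqrt{\delta/8}.$$

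By Lemma A.2 and (17), the gap function of $P_0$ satisfies

$$\Phi_0(\bar x,0,u)>35\Lambda\delta^2\qquad(u\in U).\tag{19}$$

**Step 2: a random problem with a small gap.** Form $\mathcal I\subset\{1,\ldots,p\}$ by including each index independently with probability $16\delta$. Define

$$\bar z=\frac{\mathbf 1_{\mathcal I}}{8\sqrt{\delta p}},\qquad\Omega_{\mathcal I}=\{\xi\in\Omega_0:\langle\bar z-b,\xi\rangle\ge0\},\qquad P_{\mathcal I}=P(\Omega_{\mathcal I},I).$$

By Markov's inequality, $|\mathcal I|\le64\delta p$ with probability at least $3/4$. On this event, $\|\bar z\|\le1$. Let $s'$ be $b$ with its coordinates in $\mathcal I$ set to zero. The point $x'=(s',b)$ is interior to $X$, and $\|x'-\bar x\|^2\le64\delta^2$. Lemma A.2 gives $0\in S(x')$ for $P_{\mathcal I}$.

Fix a $\delta^2$-net $U'\subset U$ with at most $(3\Lambda/\delta^2)^d$ points. On the same event, (16) and Lipschitz continuity in $u$ give

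$$\min_{u\in U'}\Phi_{\mathcal I}(\bar x,0,u)\le33\Lambda\delta^2.\tag{20}$$

**Step 3: the oracle rarely distinguishes the problems.** We have $\mathbb E\bar z=2b$. For each fixed nonzero $\xi\in\Omega_0$, Hoeffding's inequality gives

$$\Pr(\xi\notin\Omega_{\mathcal I})\le\exp\Big(-\frac{128\delta p\,\langle b,\xi\rangle^2}{\|\xi\|^2}\Big)\le e^{-64\delta^2p}.\tag{21}$$

The two problems have the same $f,g,X$, and $Y_{\mathcal I}\subset Y_0$. A projection onto $Y_0$ that belongs to $Y_{\mathcal I}$ is also the projection onto $Y_{\mathcal I}$.

Run the algorithm on both problems with input $(\bar x,0,u)$ and the same random bits. Let $\epsilon_u(\mathcal I)$ be the probability, over these bits, that the runs differ. The run on $P_0$ is independent of $\mathcal I$. If (18) fails, then (21) and a union bound give

$$\mathbb E_{\mathcal I}\sum_{u\in U'}\epsilon_u(\mathcal I)\le|U'|\,N e^{-64\delta^2p}\le\frac18.$$

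The sum is therefore below $1/4$ with probability at least $1/2$. Fix $\mathcal I$ for which this holds and (20) holds.

For each $u\in U'$, the two runs agree and are both $\zeta$-accurate with probability at least $1-\frac14-\frac13-\frac13>0$. Hence

$$|\Phi_0(\bar x,0,u)-\Phi_{\mathcal I}(\bar x,0,u)|\le2\delta^2\qquad(u\in U').$$

This contradicts (19) and (20). ∎

**Remark A.3.** The proof also applies when $\Lambda$ depends on $p$. For $\omega(t)=t^q/\Lambda$ with fixed $2\le q<4$, condition (17) permits $\delta$ of order $\Lambda^{-4/(4-q)}$. If $d=0$ and $N$ is polynomial in $p$ at accuracy $\delta^2$, then (18) forces $\Lambda$ to be at least a constant multiple of $(p/\log p)^{(4-q)/8}$.

#### A.5.3 Proof of Theorem 5.5

Let $J=2^j$ with $j\ge2$, and put $\chi_i(\beta)=(-1)^{\langle i,\beta\rangle}$ for $i,\beta\in\mathbb F_2^j$. A *Hadamard instance* is a list of $M$ constraints on variables $h_\nu\in\{\pm1\}$. Constraint $e$ specifies distinct variables $\nu(e,i)$ and signs $\varsigma_{e,i}$, indexed by $i\ne0$. It is satisfied if, for some $\beta$,

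$$\varsigma_{e,i}h_{\nu(e,i)}=\chi_i(\beta)\qquad\text{for all }i\ne0.$$

We use the following case of [13, Theorem 1.1]. Constraint weights can be replaced by repetitions after rounding.

**Theorem (Chan).** *For fixed $j\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish Hadamard instances in which some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints from those in which every assignment satisfies at most a $J2^{1-J}+\varepsilon$ fraction.*

By (8) and monotonicity of $\omega$, fix $J\ge16$ so that $\delta=1/J$ satisfies

$$\omega(\sqrt\delta/200)>(\Lambda+2)\delta^2.\tag{22}$$

Take $\varepsilon=\min\{\delta^2,J2^{1-J}\}$. By repeating the list, we may assume that $M$ is a perfect square.

**The reduction.** Let $p=JM$, with coordinates indexed by $(e,\beta)$. For a real vector $h$, define

$$\pi_e^h(\beta)=1+\sum_{i\ne0}\varsigma_{e,i}h_{\nu(e,i)}\chi_i(\beta),\qquad z^h_{e,\beta}=\frac{\pi_e^h(\beta)}{J\sqrt M},\qquad b=\frac{\mathbf 1}{J\sqrt M}.$$

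The vectors $z^h-b$ form a linear subspace $V$ orthogonal to $b$. Let $A$ be the orthogonal projector onto $V^\perp$. It is rational and computable in polynomial time, and $Az^h=Ab=b$. We consider $P(\mathbb R^p,A)$ at $\bar x=(b,b)$ and $y=0$.

**Completeness.** Let $h$ be a sign assignment satisfying at least a $1-\varepsilon$ fraction of the constraints. By Parseval's identity, each block $e$ of $z^h$ has squared norm $1/M$. If $e$ is satisfied, then $\pi_e^h$ equals $J$ at one point and vanishes elsewhere.

Obtain $z$ from $z^h$ by setting the blocks of violated constraints to zero. Then $z\ge0$, $\|z\|\le1$ and $\|Az-b\|\le\delta$. Obtain $s'$ from $b$ by setting the coordinates in the support of $z$ to zero. There are at most $M$ of them, so $\|s'-b\|\le\delta$.

The point $x'=(s',Az)$ is interior to $X$, and $0\in S(x')$ by Lemma A.2. Hence (16) gives

$$\Phi(\bar x,0)\le\Lambda\delta^2.\tag{23}$$

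**Soundness.** Suppose every assignment satisfies at most a $2J2^{1-J}$ fraction of the constraints. Fix any real vector $h$. Let $\varphi_\nu$ be $h_\nu/8$ clipped to $[-1/4,1/4]$. Independent random signs with means $\varphi_\nu$ satisfy constraint $e$ with probability $J2^{1-J}\Pi_e$, where

$$\Pi_e:=\mathbb E_\beta\prod_{i\ne0}\big(1+\varsigma_{e,i}\varphi_{\nu(e,i)}\chi_i(\beta)\big)$$

and $\beta$ is uniform. The average of $\Pi_e$ is at most 2. Thus $\Pi_e\le4$ for at least half of the constraints.

Fix such a constraint, write $\pi=\pi_e^h$, and take expectations over $\beta$. We claim that

$$\Delta:=\big(\mathbb E\min\{\pi,1\}^2\big)^{1/2}\ge1/100.\tag{24}$$

Suppose not. Since $\mathbb E\pi=1$, we have $\mathbb E\pi_+\le1+\Delta$ and $\mathbb E|\pi|\le1+2\Delta\le2$. All Fourier coefficients of $\pi$ are therefore at most 2 in absolute value, so no variable of this constraint was clipped.

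Put $\mu=\mathbb E\pi^2=1+\sum_{i\ne0}h_{\nu(e,i)}^2$. The inequality $1+t\ge e^{t-t^2}$ for $|t|\le1/4$ gives

$$4\ge\Pi_e\ge\mathbb E\,e^{(\pi-1)/8-(\mu-1)/64},\qquad\text{so}\qquad\mathbb E\,e^{\pi/8-\mu/64}\le5.$$

Where $\pi>\mu/4$, we have $\pi^2\le512e^{\pi/16}\le512e^{\pi/8-\mu/64}$. Splitting into the events $\pi<0$, $0\le\pi\le\mu/4$ and $\pi>\mu/4$ yields

$$\mu\le\Delta^2+\frac\mu4(1+\Delta)+2560\le\frac\mu2+2560.$$

Hence $\mu\le5120$. By Cauchy–Schwarz,

$$1=\mathbb E\big[\min\{\pi,1\}\max\{\pi,1\}\big]\le\Delta\sqrt{1+\mu}<1,$$

a contradiction. This proves (24). Summing over constraints gives

$$\|\min\{z^h,b\}\|^2\ge\delta/20000\qquad\text{for every real }h.$$

For any $z\ge0$, the point $z-A(z-b)$ belongs to $b+V$, so it equals some $z^h$. Since $\min\{\cdot,b\}$ is nonexpansive,

$$\|b-Az\|^2+\|\min\{z,b\}\|^2\ge\tfrac12\|\min\{z^h,b\}\|^2\ge\delta/40000.$$

Lemma A.2 gives $\varrho(\bar x,0)\ge\sqrt\delta/200$. By (22), $\Phi(\bar x,0)>(\Lambda+2)\delta^2$. Comparison with (23) shows that one evaluation to accuracy $\zeta=\delta^2$ distinguishes the two cases of Chan's theorem. ∎
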